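# On the uniform laziness of monotone Markov search for global minimum

Claude

*Autonomous unpublished manuscript*

**Abstract** A convergent random search is called lazy if its probability of improvement tends to zero. This paper asks when the decay is uniform over all problem functions and starting points. Let $\ell$ be the limit of the worst-case probability of improvement at step $t$. For monotone search on the torus $\mathbb T^d$ with a fixed step distribution $\mu$ which charges no coset of a proper closed subgroup, we prove that $r/2\le \ell\le r$. Here $r$ is the spectral radius of $\mu$ in the convolution algebra of measures modulo the absolutely continuous ones. Such a method is therefore uniformly lazy if and only if the singular parts of the convolution powers of $\mu$ decay faster than exponentially. We have $\ell=r$ if the Fourier coefficients of $\mu$ vanish at infinity, and the constant $1/2$ is attained for $d\ge2$. Polynomial Fourier decay guarantees uniform laziness, while no subpolynomial decay does. The upper bound extends to arbitrary time-homogeneous candidate kernels.

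**Keywords** Global optimization · Markov search · Lazy convergence · Spectral radius · Singular measures

**Mathematics Subject Classification** Primary 60J05; Secondary 90C26 · 43A10

## 1 Introduction

Consider the problem of minimizing a Borel function $f\colon A\to[0,\infty)$ on a separable metric space by comparing its values. Monotone homogeneous Markov search draws a candidate $Q_t$ from a probability kernel $K(X_t,\cdot)$ and puts

$$X_{t+1}=\begin{cases}Q_t&\text{if } f(Q_t)<f(X_t),\\ X_t&\text{otherwise.}\end{cases}\tag{1.1}$$

Tarłowski [13] calls a globally convergent method *lazy* if $P(f(X_{t+1})<f(X_t))\to0$. Under mild assumptions on $f$ and on its set of global minimizers $A^\star$, Theorem 2 of [13] shows that a globally convergent method (1.1) is lazy provided that

$$\sup_{x\in B(A^\star,\varepsilon)}K(x,B(A^\star,\varepsilon))\to0\quad\text{as }\varepsilon\to0.\tag{$\star$}$$

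He suggests that laziness should be attributed to the method and not to the function. His theorem, however, treats one function at a time and gives no rate. We ask whether it can be improved to a bound which tends to zero and depends on the method alone.

We answer this question on the torus, one of the settings of [13], for candidates $Q_t=X_t+Y_t$ with independent steps of a fixed law $\mu$. We assume that $\mu$ is *nondegenerate*, that is, it charges no coset of a proper closed subgroup. On the circle this only means that $\mu$ has no atoms. Let

$$\ell(\mu)=\lim_{t\to\infty}\ \sup_{f,x}P_x\big(f(X_{t+1})<f(X_t)\big),\qquad r(\mu)=\lim_{n\to\infty}\|(\mu^{n})_s\|^{1/n},$$

where $(\mu^n)_s$ is the singular part of the $n$-th convolution power. The main result, Theorem 2, is

$$\tfrac12\,r(\mu)\le\ell(\mu)\le r(\mu).\tag{1.2}$$

The desired improvement is thus possible exactly when $r(\mu)=0$. The lower bound is obtained, for every finite time horizon, on a smooth function with a unique global minimizer, for which $(\star)$ holds. It uses a prescribed starting point, and Sect. 5.3 shows that this restriction cannot be dropped in general.

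Earlier negative results on random search concern the error on a given function [1, 14] or the time needed to reach a given accuracy [2, 15]. They do not address the worst-case probability of improvement, and we know of no earlier criterion for its uniform decay.

Several of our tools are classical. Rank arguments like those in our upper bounds are familiar from the study of monotone subsequences [11]. Proposition 2 is an application of Šreĭder's generalized characters [12], see also [3]. Proposition 3 is a variant of the known fact that quasi-invariance groups of singular measures are weak Dirichlet sets [5]. We include proofs of both. The new part is the link (1.2) between these objects and the search, including the construction of the problem function.

Section 2 defines uniform laziness and relates it to the mean number of improvements. Section 3 proves the upper bound for general kernels. Section 4 proves the main result and shows that the constant $1/2$ is optimal. Section 5 identifies the critical Fourier decay, constructs a single function with arbitrarily slow laziness, and discusses random starting points.

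## 2 General assumptions and uniform laziness

### 2.1 General assumptions

Throughout, $X_t$ is given by (1.1) and $P_x$ is its law when $X_0=x$. Unless stated otherwise, $f$ is only assumed to be Borel. We write

1. $s(x)=K(x,\{f<f(x)\})$ for the probability of improving the state $x$;
2. $p_t(f,x)=P_x(f(X_{t+1})<f(X_t))=E_x\,s(X_t)$;
3. $S_t$ for the number of improvements in the first $t$ steps;
4. $\Lambda(t)=\sup_{f,x}E_xS_t$.

Let $Z_0,Z_1,\dots$ be the successive distinct states of the search, and let $s_i=s(Z_i)$. This *jump chain* stops at a state with $s_i=0$. Otherwise its transition kernel is

$$\mathbf 1\{f(w)<f(z)\}\,K(z,dw)/s(z).\tag{2.1}$$

Given the jump chain, the numbers $H_i$ of rejections at $Z_i$ are independent and geometric. Their means are $(1-s_i)/s_i$ and their variances are $v_i=(1-s_i)/s_i^2$. We put $H_i=v_i=\infty$ if $s_i=0$. Conditioning on $X_u$ gives

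$$E_x\sum_{i<S_t}\frac1{s_i}=\sum_{u<t}P_x(s(X_u)>0)\le t.\tag{2.2}$$

On $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $\lambda$ is the Lebesgue measure and $\|\cdot\|$ is the total variation norm. Powers of measures are convolution powers, and $e(\theta)=e^{2\pi i\theta}$. A step distribution $\mu$ is identified with the kernel $K(x,B)=\mu(B-x)$.

### 2.2 Uniform laziness

Put $\ell_t(K)=\sup_{f,x}p_t(f,x)$. This sequence is nonincreasing, since $p_{t+1}(f,x)=E_x\,p_t(f,X_1)$.

**Definition 1** Let $\ell(K)=\lim_t\ell_t(K)$. The kernel $K$ is *uniformly lazy* if $\ell(K)=0$.

The next result shows that $\ell(K)$ is also the worst-case frequency of improvements.

**Proposition 1** *For every kernel $K$ we have $\Lambda(t)/t\to\ell(K)$.*

*Proof* As $\Lambda(t)\le\sum_{u<t}\ell_u(K)$, it suffices to show that $\ell(K)\le\Lambda(L)/L$ for every $L$. We may assume that $\Lambda(L)<L$. From any state, the next $L$ steps then contain a rejection with probability at least $1-\Lambda(L)/L$. Hence $t-S_t\to\infty$ almost surely, and also in probability uniformly in $f$ and $x$.

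Fix $V>0$ and let $N$ be the first index with $v_0+\dots+v_N\ge V$. The mean of $H_i$ is at most $v_i$ and there are infinitely many rejections, so $N<\infty$ almost surely. Let $T'$ and $T$ be the arrival times at $Z_N$ and $Z_{N+1}$, where $T=\infty$ if $s_N=0$. By the strong Markov property,

$$p_t(f,x)\le P_x(T'>t)+P_x(T=t+1)+E_x\big[\mathbf 1\{T\le t\}\,p_{t-T}(f,Z_{N+1})\big].\tag{2.3}$$

On $\{T'>t\}$ we have $t-S_t\le\sum_{i<N}H_i$, and this sum has mean at most $V$. So the first term tends to zero uniformly in $f$ and $x$.

Condition on a jump chain with $s_N>0$, and let $w$ be the probability mass function of $T=\sum_{i\le N}(H_i+1)$. We have $|E\,e(\theta H_i)|^{-2}=1+4v_i\sin^2\pi\theta$. Fourier inversion gives

$$\max w\le\eta(V):=\int_0^1(1+4V\sin^2\pi\theta)^{-1/2}\,d\theta .$$

This bounds the second term of (2.3).

As a convolution of geometric laws, $w$ is log-concave and hence unimodal. Thus $\sum_u|w(u+1)-w(u)|\le2\eta(V)$. Split $\sum_{u\ge0}w(t-u)\,p_u(f,Z_{N+1})$ into blocks of $L$ consecutive terms. In each block the numbers $p_u$ sum to at most $\Lambda(L)$, and the maximum of $w$ is at most its average plus its variation in the block. So the third term of (2.3) is at most $\Lambda(L)(1/L+2\eta(V))$.

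Altogether $\ell(K)\le\Lambda(L)/L+(2L+1)\eta(V)$. Finally, $\eta(V)\to0$ as $V\to\infty$. □

## 3 Monotone search with a general kernel

### 3.1 Illustrative examples

Let $K^n$ be the $n$-step kernel of the chain which accepts every candidate. Define

$$\Delta_n=\inf_m\ \sup_{x,B}\big(K^n(x,B)-m(B)\big),\qquad r(K)=\liminf_{n\to\infty}\Delta_n^{1/n},$$

where $m$ ranges over finite positive Borel measures and $B$ over Borel sets. Doeblin-type quantities of this kind are used in the theory of quasi-compact kernels, see [4].

**Observation 1** *For a step distribution $\mu$ on $\mathbb T^d$ we have $\Delta_n=\|(\mu^n)_s\|$.*

*Proof* Taking $m=M\lambda$ with $M\to\infty$ gives "$\le$". Conversely, let $N$ be a $\lambda$-null set carrying $(\mu^n)_s$. For any finite $m$, Fubini's theorem provides an $x$ with $m(N+x)=0$, while $K^n(x,N+x)=\|(\mu^n)_s\|$. □

The absolutely continuous measures form a closed ideal $L^1$ of the commutative Banach algebra $M(\mathbb T^d)$ of complex measures. The quotient norm of a measure is the norm of its singular part. Hence $r(\mu)$ is the spectral radius of $\mu$ in $M(\mathbb T^d)/L^1$, in agreement with Sect. 1.

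Every $\mu$ with a density has $r(\mu)=0$, and so do some singular distributions. For $d\ge2$, the uniform distribution on a sphere, used in fixed step size random search [9], has Fourier coefficients $O(|k|^{-(d-1)/2})$. One of its powers therefore has a bounded density.

For a contrasting example, let $\mu$ be the law on $\mathbb T$ of

$$Y=\sum_{j\ge1}b_j2^{-j},\tag{3.1}$$

where the bits $b_j$ are independent and $P(b_j=1)=q\in(0,1)$. For $q=1/2$ this is pure random search, and $\ell_t\le1/(t+1)$.

For $q\ne1/2$ we have $0<|\hat\mu(1)|<1$, so the measures $\lambda,\mu,\mu^2,\dots$ are distinct. Each is invariant and ergodic for $x\mapsto2x$, being a factor of a Bernoulli shift. They are therefore pairwise singular, and $r(\mu)=1$. Take disjoint Borel sets $E_n$ carrying $\mu^n$, with $E_0=\{0\}$, and let $f=1/(n+1)$ on $E_n$. The search started at $0$ improves at every step. An arbitrarily small bias of the bits thus changes $\ell$ from $0$ to $1$.

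### 3.2 Theory

**Theorem 1** *For every kernel $K$ and every $\varepsilon>0$ there is $C<\infty$ such that*

$$E_xS_t\le(r(K)+\varepsilon)\,t+C\quad\text{for all } f,\ x,\ t.$$

*In particular, $\ell(K)\le r(K)$.*

*Proof* Let $b=r(K)+\varepsilon/3$. Choose $n$ and a finite measure $m$ such that, with $\eta=\varepsilon b^n/3$,

$$K^n(z,B)\le m(B)+\eta\quad\text{for all } z,\ B.$$

Divide the jump chain into consecutive blocks of $n$ jumps. Call the block from $Z_{jn}$ to $Z_{(j+1)n}$ *slow* if $\sum_{i=jn}^{(j+1)n-1}1/s_i>n/b$, and *fast* otherwise. By (2.2), the expected number of slow blocks completed by time $t$ is at most $bt/n$.

In a fast block, $\prod_i1/s_i\le b^{-n}$ by the inequality of arithmetic and geometric means. By (2.1), the conditional probability that a block started at $z$ is completed, is fast and ends in $B$ is therefore at most

$$b^{-n}K^n(z,B)\le b^{-n}(m(B)+\eta).\tag{3.2}$$

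Put $R(z)=m(\{f<f(z)\})$. This function does not increase along the search, so it drops by $\eta$ or more in at most $m(A)/\eta$ blocks. Any other block started at $z$ ends in

$$B_z=\{w:\ f(w)<f(z),\ R(z)-R(w)<\eta\}.$$

For $w\in B_z$, the set $\{f(w)\le f<f(z)\}$ has $m$-measure less than $\eta$. An increasing sequence of such sets covers $B_z$, so $m(B_z)\le\eta$. By (3.2), a given block is fast and has a drop smaller than $\eta$ with probability at most $2\varepsilon/3$.

At most $t/n$ blocks are completed by time $t$. Allowing for one incomplete block, we get

$$E_xS_t\le n\Big(\frac{bt}{n}+\frac{2\varepsilon t}{3n}+\frac{m(A)}\eta+1\Big)=(r(K)+\varepsilon)t+C .$$

Proposition 1 gives the last claim. □

Conclusion 2 of [13] derives $(\star)$ from weak continuity of $x\mapsto K(x,\cdot)$ together with $K(a,A^\star)=0$ on $A^\star$. On a compact space, setwise continuity removes all assumptions on $f$.

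**Conclusion 1** *If $A$ is compact and $x\mapsto K(x,B)$ is continuous for every Borel set $B$, then $K$ is uniformly lazy.*

*Proof* Let $m_0=\sum_i2^{-i}K(x_i,\cdot)$ for a dense sequence $x_i$. Then $m_0(B)=0$ implies $K(\cdot,B)\equiv0$. If $m_0(B_j)\le2^{-j}$, the continuous functions $K(\cdot,\bigcup_{i\ge j}B_i)$ decrease to zero, uniformly by Dini's theorem. So for each $\varepsilon>0$ there is $\delta>0$ such that $m_0(B)\le\delta$ implies $\sup_xK(x,B)\le\varepsilon$. Taking $m=m_0/\delta$ gives $K^n(x,B)\le m(B)+\varepsilon$ for all $n\ge1$, $x$ and $B$. Hence $r(K)=0$. □

## 4 Search with a fixed step distribution

From now on $A=\mathbb T^d$ and $Q_t=X_t+Y_t$, where $Y_0,Y_1,\dots$ are independent with law $\mu$.

**Definition 2** The distribution $\mu$ is *nondegenerate* if, for every $k\in\mathbb Z^d\setminus\{0\}$, the variable $k\cdot Y_0 \bmod 1$ has no atoms.

This is equivalent to the condition in Sect. 1. It holds for the image of any distribution on $\mathbb R^d$ which charges no affine hyperplane. By Wiener's lemma it also holds whenever $\hat\mu(k)\to0$ as $|k|\to\infty$. Some such condition is needed for a lower bound. The uniform distribution on $\mathbb T\times\{0\}\subset\mathbb T^2$ has $r=1$ and $\ell=0$.

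### 4.1 Singular convolution powers

In example (3.1), the number of accepted steps could be read from the state. We cannot assume this in general. The next two propositions take its place.

**Proposition 2** *If $r(\mu)>0$, there is a Borel set $E$ with $\lambda(E)=0$ and $\mu(E)=r(\mu)$ such that, for every $n\ge1$, almost surely*

$$Y_1+\dots+Y_n\in E\iff Y_1,\dots,Y_n\in E.\tag{4.1}$$

*Proof* By Gelfand's description of the spectrum, $M(\mathbb T^d)$ has a multiplicative linear functional $\chi$ of norm one which vanishes on $L^1$ and satisfies $|\chi(\mu)|=r(\mu)$. Let $\rho=\lambda+\sum_{n\ge1}2^{-n}\mu^n$. On $L^1(\rho)$ the functional has the form $\chi(\sigma)=\int h\,d\sigma$, where $h$ is Borel and $|h|\le1$. In particular $h=0$ $\lambda$-almost everywhere.

Apply $\chi$ to $(\mathbf 1_{B_1}\mu)*\dots*(\mathbf 1_{B_n}\mu)$ for arbitrary Borel sets $B_i$. This shows that

$$h(Y_1+\dots+Y_n)=h(Y_1)\cdots h(Y_n)\quad\text{almost surely.}$$

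So $E=\{h\ne0\}$ is $\lambda$-null and satisfies (4.1), and $\mu(E)\ge|\chi(\mu)|=r(\mu)$. The reverse inequality follows from $\|(\mu^n)_s\|\ge\mu^n(E)=\mu(E)^n$. □

**Proposition 3** *Let $\omega$ be a probability measure all of whose powers are singular, and let*

$$\Gamma=\{y:\ \omega\text{ and }\delta_y*\omega\text{ are not mutually singular}\}.$$

*Then $\Gamma$ is Borel and*

$$\inf_{k\in\mathbb Z^d\setminus\{0\}}\int_\Gamma|1-e(k\cdot y)|^2\,\mu(dy)=0 .$$

*Proof* The functions $a_n(y)=\|\omega^n-\delta_y*\omega^n\|$ are lower semicontinuous, so $\Gamma=\{a_1<2\}$ is Borel.

We first show that $a_n\to0$ on $\Gamma$, using the decomposition behind the Mineka coupling [7]. For $y\in\Gamma$ let $\tau=\omega\wedge(\delta_{-y}*\omega)\ne0$ and $\beta=(\delta_0+\delta_y)/2$. Then $\omega=\tau*\beta+\tau'$ with $\tau'\ge0$. Expanding the $n$-th power gives

$$a_n(y)\le\sum_{j=0}^n\binom nj\|\tau\|^j(1-\|\tau\|)^{n-j}\,\|\beta^j-\delta_y*\beta^j\| .$$

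The last norm is at most $2\max_i\binom ji2^{-j}$, which tends to zero with $j$. Hence $a_n(y)\to0$.

Given $\varepsilon>0$, choose $n$ with $\int_\Gamma a_n\,d\mu<\varepsilon$. Let $g$ be the density of the convolution of $\omega^n$ with the uniform law on a ball of radius $\delta$ about $0$. Put $\psi=\sqrt g$, so that $\|\psi\|_2=1$.

As $\omega^n$ is singular, $\psi\to0$ almost everywhere when $\delta\to0$. Boundedness in $L^2$ then gives $\hat\psi(0)\to0$. Fix $\delta$ with $|\hat\psi(0)|^2\le1/2$. We have

$$\|\psi-\psi(\cdot-y)\|_2^2\le\|g-g(\cdot-y)\|_1\le a_n(y),$$

so Parseval's identity yields

$$\sum_k|\hat\psi(k)|^2\int_\Gamma|1-e(k\cdot y)|^2\mu(dy)<\varepsilon .$$

The nonzero frequencies carry at least half of the weight. For one of them the integral is less than $2\varepsilon$. □

We also use the Besicovitch differentiation theorem [8, Ch. 2]. For finite measures $\omega,\omega'$ and Euclidean balls, the ratio $\omega'(B(x,\delta))/\omega(B(x,\delta))$ has a finite limit as $\delta\to0$ for $\omega$-almost every $x$. If $\omega'\perp\omega$, this limit is zero $\omega$-almost everywhere.

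### 4.2 The main result

**Theorem 2** *Let $\mu$ be a nondegenerate step distribution on $\mathbb T^d$.*

1. *We have $r(\mu)/2\le\ell(\mu)\le r(\mu)$. In particular, $\mu$ is uniformly lazy if and only if $r(\mu)=0$.*
2. *For every $t$ and $\varepsilon>0$ there is $f\in C^\infty(\mathbb T^d)$ with a unique global minimizer such that*
$$p_j(f,0)\ge r(\mu)/2-\varepsilon\quad\text{for all } j\le t.$$
3. *If $\hat\mu(k)\to0$ as $|k|\to\infty$, then (2) holds with $r(\mu)$ in place of $r(\mu)/2$, and $\ell(\mu)=r(\mu)$.*

The function will order points first by the logarithm of a smoothed occupation measure, coarsely rounded, and then by the phase of a character. Among the steps in the set $E$ of Proposition 2, those outside $\Gamma$ decrease the first quantity. Those in $\Gamma$ do not increase it, and at least half of them decrease the second.

*Proof* The upper bound is Theorem 1. Assume that $r=r(\mu)>0$ and take $E$ from Proposition 2. As $\mu$ has no atoms, we may add $0$ to $E$. Put

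$$\nu=r^{-1}\mathbf 1_E\,\mu,\qquad\omega=\sum_{n\ge0}2^{-n-1}\nu^n .$$

All powers of $\omega$ are carried by $E$, so Proposition 3 applies. Let $\Gamma$ be the set defined there. We will construct a smooth $f$ with a unique global minimizer such that

$$p_j(f,0)\ge r-\tfrac12\mu(E\cap\Gamma)-6\varepsilon,\qquad j\le t.\tag{4.2}$$

Since $\mu(E\cap\Gamma)\le r$ and $\varepsilon$ is arbitrary, this proves (1) and (2).

For $I\subset\{0,\dots,t\}$ write $Y_I=\sum_{i\in I}Y_i$. Consider the pairs $(I,j)$ with $j\le t$ and $I\subset\{0,\dots,j-1\}$. There are fewer than $2^{t+1}$ of them. Call a pair *active* if $Y_i\in E$ for all $i\in I\cup\{j\}$.

*Step 1. The first key.* Put $u_\delta(x)=\omega(B(x,\delta))$, where $\delta$ runs through a sequence tending to zero. On the event that $(I,j)$ is active, the law of $(Y_I,Y_j)$ is absolutely continuous with respect to $\omega\otimes\mu$. On this event, both $Y_I$ and $Y_I+Y_j$ lie almost surely in $E\cap\operatorname{supp}\omega$.

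Apply the differentiation theorem to $\omega'=\delta_{-y}*\omega$ for each $y$, and then use Fubini's theorem. Almost surely, for every active pair,

$$D_\delta(I,j):=\log u_\delta(Y_I+Y_j)-\log u_\delta(Y_I)$$

converges to a limit in $[-\infty,\infty)$. The limit is $-\infty$ if $Y_j\notin\Gamma$.

Choose $L\ge2^{t+1}/\varepsilon$ so that, with probability at least $1-\varepsilon$, all finite limits lie in $(-L,L)$. Then fix $\delta$ so small that, with probability at least $1-2\varepsilon$, every active pair satisfies

$$D_\delta(I,j)<-L^2\qquad\text{or}\qquad Y_j\in\Gamma\ \text{ and }\ |D_\delta(I,j)|\le L.\tag{4.3}$$

Let $U$ be uniform on $[0,1]$ and independent of the steps. On $\operatorname{supp}\omega$ define

$$F(x)=\big\lfloor L^{-2}\log u_\delta(x)+U\big\rfloor .$$

In the first case of (4.3), $F(Y_I+Y_j)\le F(Y_I)-1$. In the second case, $F(Y_I+Y_j)=F(Y_I)$ except for a set of values of $U$ of measure at most $1/L$.

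*Step 2. The second key.* Let $\langle\theta\rangle$ be the representative of $\theta\in\mathbb T$ in $(-\frac12,\frac12]$. By Proposition 3 there is $k\ne0$ with

$$\int_\Gamma|\langle k\cdot y\rangle|\,\mu(dy)\le2^{-t-1}\varepsilon .$$

By nondegeneracy, $\langle k\cdot y\rangle\notin\{0,\frac12\}$ for $\mu$-almost all $y$. Replacing $k$ by $-k$ if necessary, we may assume that

$$W=\{y\in E\cap\Gamma:\ \langle k\cdot y\rangle<0\}\quad\text{satisfies}\quad\mu(W)\ge\tfrac12\mu(E\cap\Gamma).$$

Let $U'$ be another independent uniform variable, and let $\Phi(x)\in[0,1)$ be the fractional part of $k\cdot x+U'$. For fixed $x$ and $y$, the identity $\Phi(x+y)-\Phi(x)=\langle k\cdot y\rangle$ fails with probability $|\langle k\cdot y\rangle|$.

Sum the exceptional probabilities over all pairs. We can then fix values of $U$ and $U'$ such that, on an event $\Omega_0$ of probability at least $1-4\varepsilon$, every active pair with $Y_j\in(E\setminus\Gamma)\cup W$ satisfies

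$$(F+\Phi)(Y_I+Y_j)<(F+\Phi)(Y_I).\tag{4.4}$$

Indeed, in the first case of (4.3), $F$ drops by at least one and $\Phi$ changes by less than one. In the second case $Y_j\in W$, so $F$ is unchanged and $\Phi$ decreases.

*Step 3. The search.* Let $f_0=F+\Phi$ on $E\cap\operatorname{supp}\omega$ and $f_0=+\infty$ elsewhere. Run (1.1) for $f_0$ from $0$. By (4.1) and induction, every step outside $E$ is almost surely rejected, so $X_j$ is a sum of earlier steps lying in $E$.

By (4.4), on $\Omega_0$ the step $Y_j$ is accepted whenever it lies in $(E\setminus\Gamma)\cup W$. Hence

$$p_j(f_0,0)\ge\mu(E\setminus\Gamma)+\mu(W)-4\varepsilon\ge r-\tfrac12\mu(E\cap\Gamma)-4\varepsilon .$$

*Step 4. Smoothing.* The first $t+1$ steps of the search depend only on the order relations among the values of the function at the finitely many points $Y_I$. For large $M$, the function $f_1=\lfloor M(3+\arctan f_0)\rfloor$ gives the same relations as $f_0$ with probability at least $1-\varepsilon$. It takes finitely many values, all positive.

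Fix a point $a\ne0$. Almost surely no $Y_I$ equals $a$. By inner regularity, the level sets of $f_1$ have compact subsets whose union $C$ omits $a$ and contains all the $Y_I$ with probability at least $1-\varepsilon$. These compact sets are disjoint and finite in number. So there is a smooth $f\ge0$ which equals $f_1$ on $C$ and vanishes only at $a$. This $f$ satisfies (4.2).

*Step 5. Proof of (3).* Suppose that $\hat\mu(k)\to0$ and $\mu(\Gamma)>0$. Proposition 3 gives $k_n\ne0$ with $e(k_n\cdot y)\to1$ in $L^2(\mathbf 1_\Gamma\mu)$. By nondegeneracy no frequency occurs infinitely often, so $|k_n|\to\infty$.

On the other hand, $\mathbf 1_\Gamma$ can be approximated in $L^1(\mu)$ by trigonometric polynomials. The Fourier coefficients of $\mathbf 1_\Gamma\mu$ therefore vanish at infinity, a contradiction. Thus $\mu(\Gamma)=0$, and (4.2) gives (3). □

### 4.3 Example: steps along an irrational direction

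**Proposition 4** *Let $d\ge2$, let $v\in\mathbb R^d$ have rationally independent coordinates, and let $\mu$ be the law of $\xi v \bmod \mathbb Z^d$ with $\xi$ uniform on $[-1,1]$. Then $\mu$ is nondegenerate, $r(\mu)=1$ and $\ell(\mu)=1/2$.*

*Proof* We have $k\cdot v\ne0$ for $k\ne0$, and all powers of $\mu$ are carried by a $\lambda$-null line. By Theorem 2 it remains to prove that $\ell(\mu)\le1/2$.

Replacing $f$ by $z\mapsto f(x+zv)$, we get a search on $\mathbb R$ started at $0$, with step density $q=\frac12\mathbf 1_{[-1,1]}$. Let $s^+(z)\le1-s(z)$ be the probability that a candidate drawn from $z$ is strictly worse than $z$. For $i\ge2$ the variable $Z_{i-1}$ has a density and $q$ is even, so $s^+(Z_i)>0$ almost surely. For $n\ge2$ put

$$W_n=s_0s_1\prod_{i=2}^{n-1}\frac{s_i}{1-s_i}$$

if $Z_n$ exists, and $W_n=0$ otherwise. By (2.1),

$$EW_n\le\int_{|z_n|\le n} q(z_1)\prod_{i=2}^n\frac{q(z_i-z_{i-1})\,\mathbf 1\{f(z_{i-1})>f(z_i)\}}{s^+(z_i)}\,dz_1\cdots dz_n,$$

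where a factor with zero denominator is read as zero. Bound $q(z_1)$ by $1/2$ and integrate in $z_1,\dots,z_{n-1}$ in this order. Each integration gives at most one, so $EW_n\le n$.

We have $1/s\ge\log(1/s)$ and $1/s\ge2+\log\frac{1-s}s$. Using the first inequality for $i=0,1$ and the second for $i\ge2$ gives $\sum_{i<n}1/s_i\ge2(n-2)-\log W_n$. Consequently,

$$\sum_{i<S_t}\frac1{s_i}\ge2S_t-4-\log\Big(1+\sum_{n=2}^tW_n\Big).$$

By (2.2) and Jensen's inequality, $2\Lambda(t)\le t+4+\log(1+t^2)$. Proposition 1 finishes the proof. □

## 5 Regularity, single functions and random starts

### 5.1 The critical Fourier decay

**Theorem 3**

1. *If $|\hat\mu(k)|=O(|k|^{-\beta})$ for some $\beta>0$, then $\mu$ is uniformly lazy. Moreover, $\Lambda(t)=O(t^{n/(n+1)})$ for every integer $n>d/\beta$.*
2. *Let $\varphi\colon\mathbb N\to(0,1]$ decrease to zero, with $n^\beta\varphi(n)\to\infty$ for every $\beta>0$. There is a symmetric $\mu$ on $\mathbb T^d$ such that $|\hat\mu(k)|\le\varphi(|k|_\infty)$ for $k\ne0$ and $\ell_t(\mu)=1$ for all $t$.*

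*Proof* (1) The measure $\mu^n$ has a density bounded by some $M$. Fix $nj$ of the first $t$ steps and add them successively to $x$. The points reached after $n,2n,\dots,nj$ additions have joint density at most $M^j$. Their $f$-values therefore decrease strictly with probability at most $M^j/j!$. Hence

$$P_x(S_t\ge nj)\le\binom t{nj}\frac{M^j}{j!}\le\Big(\frac{e^{n+1}Mt^n}{j^{n+1}}\Big)^j .$$

This is at most $2^{-j}$ for $j\ge Ct^{n/(n+1)}$, which gives the bound on $\Lambda(t)$. Uniform laziness follows from Proposition 1.

(2) By Theorem 2(3), it suffices to find a symmetric $\mu$ with the required decay and with all powers singular. Thin measures with such decay are classical, see [6, 10], and we give a short construction. Taking products, we may assume that $d=1$.

Fix $j$, let $D$ be large and put $m=\lceil D^{1/(4j)}\rceil$. Hoeffding's inequality for independent uniform points shows that there are $x_1,\dots,x_m$ with

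$$\Big|\frac1m\sum_i\cos2\pi kx_i\Big|\le m^{-1/3},\qquad1\le k\le D .$$

Let $G$ be the average of the translates of the Fejér kernel of degree $D$ by the points $\pm x_i$. It is an even probability density, and $|\hat G(k)|\le D^{-1/(12j)}$ for $k\ne0$.

The Fejér kernel has mass $O(D^{-1/2})$ outside $(-D^{-1/2},D^{-1/2})$. So, as $D\to\infty$, the convolution powers $G^{*n}$ with $n\le j$ have mass $1-o(1)$ on an open set of measure at most $2j^2(2m)^jD^{-1/2}=o(1)$.

Put $N_1=1$. Given $N_j$, choose such $D_j$, $G_j$ and an open set $U_j$ with

$$D_j^{-1/(12j)}\le\varphi(2N_jD_j),\qquad\lambda(U_j)<2^{-j},\qquad\int_{U_j}G_j^{*n}\,d\lambda>1-2^{-j}\quad(n\le j).$$

Then choose an integer $N_{j+1}\ge4N_jD_j$ so large that the last inequality holds for every probability measure whose Fourier coefficients agree with those of $G_j^{*n}$ for $|k|\le N_{j+1}/(2N_j)$. This is possible by the portmanteau theorem.

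Since $\sum_{i\le j}N_iD_i\le N_{j+1}/3$, an integer has at most one finite representation $k=\sum_jk_jN_j$ with $|k_j|\le D_j$. The densities $\prod_{j\le J}G_j(N_jx)$ therefore converge weakly to a symmetric probability measure $\mu$. It has $\hat\mu(k)=\prod_j\hat G_j(k_j)$ for such $k$, and $\hat\mu(k)=0$ otherwise.

If $j$ is the largest index with $k_j\ne0$, then $|k|\le2N_jD_j$, so $|\hat\mu(k)|\le\varphi(|k|)$. Also $\hat\mu(kN_j)=\hat G_j(k)$ for $|k|\le N_{j+1}/(2N_j)$. Hence, for $j\ge n$, the set $\{x:N_jx\in U_j\}$ has $\mu^n$-measure greater than $1-2^{-j}$ and Lebesgue measure less than $2^{-j}$. So every $\mu^n$ is singular. □

For this $\mu$ and $\theta\in[0,1]$, Theorem 2(3) gives $\ell(\theta\mu+(1-\theta)\lambda)=\theta$. Every value of $\ell$ thus occurs, and uniform global sampling at a positive fraction of the steps does not force uniform laziness.

### 5.2 Arbitrarily slow laziness on one function

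The functions in Theorem 2 depend on the time horizon. For kernels such as (3.1) with $q\ne1/2$, any proposed rate already fails on a single function covered by Theorem 2 of [13].

**Theorem 4** *Assume that $\mu$ has full support, no atoms and pairwise singular powers. For every sequence $\varepsilon_t\to0$ there is $f\in C^\infty(\mathbb T^d)$ with a unique global minimizer such that $(\star)$ holds, the search is globally convergent from every point, and $p_t(f,0)\ge\varepsilon_t$ for all large $t$.*

*Proof* Fix $a\ne0$. By full support and compactness,

$$\gamma(\rho)=\inf_x\mu(B(a,\rho)-x)>0\qquad\text{for every }\rho>0.$$

This gives global convergence for every continuous $f$ with unique minimizer $a$. Condition $(\star)$ holds because $\mu$ has no atoms.

Let $\rho_n$ decrease to zero so slowly that $\gamma(\rho_{t+1})\ge4\varepsilon_t$ for large $t$, and put $B_n=B(a,\rho_n)$. Take disjoint Borel sets $E_n$, $n\ge1$, which carry $\mu^n$ and omit $0$ and $a$.

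Consider an auxiliary search which starts at $Z_0=0$ and, from $Z_n$, moves to the first candidate lying in $B_{n+1}$. Candidates drawn from $Z_n$ have laws absolutely continuous with respect to $\mu^{n+1}$, so they lie in $E_{n+1}$ almost surely.

Put $C_0=\{0\}$. By inner regularity and Markov's inequality, there are compact sets $C_{n+1}\subset E_{n+1}\cap B_{n+1}$ such that each of the conditions

$$Z_{n+1}\in C_{n+1},\qquad\mu(C_{n+1}-Z_n)\ge\gamma(\rho_{n+1})/2\tag{5.1}$$

fails with probability at most $2^{-n-4}$.

The set $C=\{a\}\cup\bigcup_nC_n$ is compact, and so is each $C\setminus C_n$. Take a smooth $g\ge0$ with zero set $C$. Take also smooth $\phi_n\ge0$ equal to one on $C_n$ and to zero on $C\setminus C_n$.

The finitely many candidates rejected at $Z_n$ lie in $E_{n+1}\setminus B_{n+1}$, and hence outside $C$. Choose a strictly decreasing sequence $c_n>0$ so small that:

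- with probability at least $1-2^{-n-4}$, we have $g>c_n$ at all candidates rejected at $Z_n$;
- the series $\sum_nc_n\phi_n$ converges in $C^\infty$.

The function $f=g+\sum_nc_n\phi_n$ vanishes only at $a$ and equals $c_n$ on $C_n$. With probability at least $1/2$, none of the above conditions fails for any $n$. On this event the search (1.1) coincides with the auxiliary search, and (5.1) gives $s(X_t)\ge\gamma(\rho_{t+1})/2$ for all $t$. Therefore $p_t(f,0)\ge\gamma(\rho_{t+1})/4\ge\varepsilon_t$ for large $t$. □

### 5.3 The starting point

As in [13], we have allowed an arbitrary initial state. The lower bound of Theorem 2 need not survive a uniformly random start.

**Proposition 5** *If $\hat\mu(k)\to0$ and $X_0$ is uniform on $\mathbb T^d$, then $\sup_fES_t/t\to0$.*

*Proof* Fix $\varepsilon\in(0,1)$. On $L^2(\lambda)$, the operator $K$ is the sum of a convolution with a trigonometric polynomial and an operator of norm at most $\varepsilon/2$. So there is $\eta>0$ such that $\|\mathbf 1_BK\mathbf 1_B\|_{2\to2}\le\varepsilon$ whenever $\lambda(B)\le\eta$.

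Using quantiles of $f$, split the real line into at most $m=2\lceil1/\eta\rceil+1$ intervals, each of which is a single point or has a preimage of measure at most $\eta$. The values along a strictly descending path of $n$ steps have at most $(n+2)^m$ possible itineraries through these intervals. In each itinerary, at least $n-m$ steps stay within a preimage of measure at most $\eta$.

The unrestricted random walk from a uniform start follows such an itinerary with probability at most $\varepsilon^{n-m}$. A union bound over the accepted steps gives

$$P(S_t\ge n)\le\binom tn(n+2)^m\varepsilon^{n-m}.$$

For $n=\lceil2e\varepsilon t\rceil$ this tends to zero uniformly in $f$. Hence $\limsup_t\sup_fES_t/t\le2e\varepsilon$, and $\varepsilon$ was arbitrary. □

We have not characterized uniform laziness under a random start. Nor have we determined the exact value of $\ell(\mu)$ within $[r(\mu)/2,r(\mu)]$ for every nondegenerate $\mu$.
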